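# Rearrangement on 1D Lattices with Pick-n-Swaps: A Short Optimality Proof via Euler Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that holds at most one item, and starts and ends at the leftmost cell, must rearrange a full row of $m$ cells by exchanging the contents of its gripper with those of a cell. Yu showed that one can efficiently find a plan with the fewest exchanges and, among such plans, the least travel, whether or not several items share a label. We give a short, self-contained proof of this theorem for arbitrary start and goal configurations. The original matching phase and both cycle-merging phases are replaced by Euler circuits in a single graph, and optimality follows from counting crossings. The proof gives a formula for the optimum and keeps the original running times: $O(m\log m)$ in general, $O(m+k\log k)$ for $k$ types with contiguous goals, and $O(m)$ for distinct labels.

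## 1 Introduction

Putting a row of items back in order is a basic manipulation task, and its duration depends on both the number of grasps and the motion between them. Yu [1] studies this task in the *pick-n-swap* model, where one operation exchanges the held item with a stored one. The main exact result of [1] concerns one-dimensional lattices: the number of operations, and then the travel, can be minimized in near-linear time. It is stated as Theorem 3.1 of [1] for fully-labeled items, and more generally as Theorem 4.1 of [1] for partially-labeled items. This is the result we reprove. The results of [1] in higher dimensions are not treated here.

The original argument has four phases. It matches items to goals, merges the resulting cycles where this is free, merges them further along a minimum spanning forest, and traverses groups of cycles recursively. An optimality proof along these lines must track the effect of each merge. It must also compare the outcome with assignments that do not arise from merging, a step left implicit in [1].

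We avoid these tasks by choosing the assignment last. We first determine how often each type of item must travel over each stretch of the row. An Euler circuit then decides which item goes to which goal. The proof has two parts:

- For a fixed assignment, one insertion rule minimizes operations and travel simultaneously (Theorem 3.1). It needs no cycle groups and no recursion.
- For partially-labeled items, one graph gives both a lower bound over all plans with the fewest operations and an assignment attaining it (Theorem 4.1). No initial matching or exchange argument is used, and the goal configuration is arbitrary.

The only outside facts used are Euler's theorem and Kruskal's algorithm. The resulting formula also certifies the original algorithm (Corollary 4.1), once its merging rule is spelled out for non-contiguous goals.

**Related work.** The model, the theorem, cycle switching, and the use of a spanning forest for this problem are due to Yu [1]. Gao and Yu [2] build on the labeled algorithm to handle several buffers. Earlier, Graf [3] found shortest sorting walks for labeled items on paths and trees. Sec. 3 is a compact form of the arguments in [1, 3]. Anily, Gendreau and Laporte [4] treat typed items on a line, with travel as the only objective.

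The tools of Sec. 4 are classical. For a connected graph, Lemma 4.2 solves a special case of the sequencing problem of Gilmore and Gomory [5]. Their method patches an optimal assignment by a spanning tree of interchanges, applied in a carefully chosen order. We instead balance a directed graph, connect it, and take an Euler circuit. This scheme comes from the work of Atallah and Kosaraju [6] and Ball and Magazine [7] on robot routing. Its use for the Gilmore–Gomory problem is known from the IOI 2016 task *Roller Coaster Railroad*. Using Euler circuits to minimize the number of cycles when sorting repeated keys is folklore, as in the eJOI 2018 task *Cycle Sort*. Our contribution is to apply the scheme with one line per item type, which yields a direct proof of Yu's theorem. No result of [1–7] is assumed.

**Organization.** Sec. 2 fixes the model. Sec. 3 and Sec. 4 treat the fully- and partially-labeled problems, and Sec. 5 concludes.

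## 2 Rearrangement in 1D: Problem Formulation

Cells $1,\dots,m$ each hold one item. Cell $i$ starts with an item of type $a_i$ and must end with one of type $b_i$. The types are $1,\dots,k$, with $k\le m$, and each occurs equally often in $a$ and in $b$. Following [1], this problem is called POR, and the case in which all items have distinct types is called LOR.

A *pick-n-swap* exchanges the contents of the gripper and of one cell, one of which may be empty. A *plan* is the list $p_1,\dots,p_N$ of cells at which pick-n-swaps occur. The gripper starts and ends empty at $p_0=p_{N+1}=1$, so its travel is

$$D=\sum_{j=0}^{N}|p_{j+1}-p_j|.$$

The objective is to minimize $N$ and, subject to that, $D$.

Every plan *realizes* a permutation $\sigma$: the item starting in cell $i$ ends in cell $\sigma(i)$. The plan solves the instance exactly when $a_i=b_{\sigma(i)}$ for all $i$, and we then call $\sigma$ *valid*. Fixed points are not counted as cycles. Let $n(\sigma)$ be the number of cells moved by $\sigma$, let $\kappa(\sigma)$ be its number of cycles, and put

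$$L(\sigma)=\sum_{i=1}^m|\sigma(i)-i|.$$

A *gap* is the unit interval between two adjacent cells. Given a family of disjoint sets of cells, a gap is *bare* if some set lies to its right and no set has cells on both sides of it. We write $g(\sigma)$ for the number of bare gaps of the family of cycles of $\sigma$.

We use two textbook facts [8].

- **Euler's theorem.** If a directed multigraph is connected (ignoring directions) and every vertex has equal in-degree and out-degree, then some closed directed walk uses each arc exactly once. Such an *Euler circuit* can be found in linear time.
- **Kruskal's algorithm.** A minimum spanning forest of a multigraph with $v$ vertices and $z$ edges can be found in $O(v+z\log(z+1))$ time.

## 3 Fully-Labeled Rearrangement in 1D

An LOR instance has exactly one valid permutation, so the task is to realize a given $\sigma$. For a cycle $C$ with leftmost cell $i$, define its *loop* as the list of $|C|+1$ cells

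$$i,\ \sigma(i),\ \sigma^2(i),\ \dots,\ i.$$

Executing the loop parks the gripper's contents (possibly nothing) in cell $i$, delivers every item of $C$, and takes the parked contents back. The loop can therefore be inserted anywhere in a plan that does not operate on $C$, without otherwise changing what that plan does.

> **Algorithm 1: InsertCycles$(\sigma)$**
>
> 1. Start with the list $(1)$, whose entry stands for the final return.
> 2. Take the cycles in increasing order of their leftmost cell $i$. With $r$ the largest entry currently in the list, insert the cycle's loop just before the first entry that is at least $\min(i,r)$.
> 3. Output the list without its last entry.

For example, the cycles $(1\,4)$ and $(3\,5)$ give first the plan $1,4,1$ and then the plan $1,3,5,3,4,1$.

**Theorem 3.1.** *Every plan realizing $\sigma$ satisfies*

$$N\ge n(\sigma)+\kappa(\sigma),\qquad D\ge L(\sigma)+2g(\sigma).$$

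*InsertCycles computes, in $O(m)$ time, a plan that realizes $\sigma$ and attains both bounds.*

*Proof.* Every moved cell needs an operation. The first operation on a cell of a cycle cannot deposit an item of that cycle, so this cell needs a second operation. This gives the bound on $N$.

The gripper crosses each gap at least once for every item that must cross it, and these crossings sum to $L(\sigma)$. No item has to cross a bare gap, but the gripper must cross it and return. This gives the bound on $D$.

The algorithm's plan realizes $\sigma$ with $n(\sigma)+\kappa(\sigma)$ operations, and its loops have total length $L(\sigma)$. Each loop is inserted between consecutive positions $p$ and $q$ with $p\le\min(i,r)\le q\le r$, where $p$ may be the start position. Besides the length of the loop, the insertion adds

$$(i-p)+|q-i|-(q-p)=2\max(0,i-q).$$

If $i\le r$, this is zero. If $i>r$, then $q=r$ and it equals $2(i-r)$. In that case the $i-r$ gaps between $r$ and $i$ are bare, since earlier cycles end at or before $r$ and the others begin at or after $i$. No gap is charged twice, because the largest entry then exceeds $i$. Hence $D\le L(\sigma)+2g(\sigma)$.

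The threshold $\min(i,r)$ never decreases, so each search can resume at the start of the loop last inserted. With a linked list, the total time is $O(m)$. ∎

**Remark 1.** The plan enters each cycle on first reaching its leftmost cell, and leaves for more distant cycles from the rightmost cell of the earlier ones. It is thus the plan described for OptPlanLOR in [1, Sec. 3.2]. Since it attains both bounds, it minimizes $c_pN+c_tD$ for LOR for all weights $c_p,c_t\ge0$, as in [1, Corollary 3.1].

## 4 Partially-Labeled Rearrangement in 1D

By Theorem 3.1, it remains to choose a best valid permutation.

### 4.1 Algorithm Description

Call cell $i$ *misplaced* if $a_i\ne b_i$, and let $n$ be the number of misplaced cells. Draw one copy of the row for each type, called its *track*. For each misplaced cell $i$, put a *source* $i^+$ on track $a_i$ and a *sink* $i^-$ on track $b_i$, both at position $i$. Each track has as many sources as sinks, and they occupy distinct positions.

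The graph $G$ on these vertices has two kinds of edges:

- a *swap edge* between $i^-$ and $i^+$, for each misplaced cell $i$;
- a *link* $e$ between every two consecutive vertices of a track, whose length $\ell(e)$ is their distance.

The components of $G$ partition the misplaced cells into *classes*. Let $\kappa$ be the number of classes and $g$ the number of bare gaps of the family of classes.

For a link $e$, let $f(e)$ be the number of sources minus the number of sinks on its track to its left, counting its left endpoint. The link is *idle* if $f(e)=0$. A set of idle links is a *connector* if deleting all other idle links splits no component of $G$. Let $T$ be a connector of least total length $\ell(T)$. It is a minimum spanning forest of the multigraph obtained by contracting all swap edges and non-idle links. Put

$$\Lambda=\sum_{\text{links }e}|f(e)|\,\ell(e)+2\ell(T).$$

> **Algorithm 2: EulerPlan$(a,b)$**
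>
> 1. Form a directed multigraph $H$ on the vertices of $G$, with
>    - a *swap arc* $i^-\to i^+$ for each misplaced cell $i$;
>    - $|f(e)|$ arcs along each link $e$, rightward if $f(e)>0$ and leftward if $f(e)<0$;
>    - one arc in each direction along each link of $T$.
> 2. Take an Euler circuit of each component of $H$. Set $\sigma^*(i)=j$ if the swap arc of $j$ is the next swap arc after that of $i$. Let $\sigma^*$ fix the cells that are not misplaced.
> 3. Output InsertCycles$(\sigma^*)$.

For example, let $a=(2,1,3,2)$ and $b=(1,2,2,3)$. The tracks read $1^-2^+$, then $1^+2^-3^-4^+$, then $3^+4^-$. The only idle link joins $2^-$ and $3^-$, and it belongs to $T$. The circuit

$$1^-,\,1^+,\,2^-,\,3^-,\,3^+,\,4^-,\,4^+,\,3^-,\,2^-,\,2^+,\,1^-$$

yields the plan $1,3,4,2,1$, with five operations and travel $\Lambda=6$.

### 4.2 Optimality Properties

Call a valid permutation *tight* if its cycles, as sets of cells, are exactly the classes.

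**Lemma 4.1.** *Every valid $\sigma$ satisfies $n(\sigma)+\kappa(\sigma)\ge n+\kappa$, with equality if and only if $\sigma$ is tight.*

*Proof.* Every misplaced cell is moved, so $n(\sigma)\ge n$. Let $i$ be misplaced, and let $j$ be the next misplaced cell on its cycle. The cells between them on the cycle have equal start and goal types, so $a_i=b_j$. Thus $i^+$ and $j^-$ share a track, and $i$ and $j$ share a class. No cycle meets two classes, so $\kappa(\sigma)\ge\kappa$. Both inequalities are equalities exactly when only misplaced cells move and each class is one cycle. ∎

**Lemma 4.2.** *Every tight $\sigma$ satisfies $L(\sigma)\ge\Lambda$. The permutation $\sigma^*$ is well defined and tight, and $L(\sigma^*)=\Lambda$.*

*Proof.* Let $\sigma$ be tight. For each misplaced $i$, call the path along track $a_i$ from $i^+$ to $\sigma(i)^-$ a *route*. The routes have total length $L(\sigma)$. One route starts at each source and one ends at each sink. Hence, on any link $e$, the number of rightward routes minus the number of leftward routes is $f(e)$. So $e$ is used at least $|f(e)|$ times, and an idle link that is used at all is used at least twice.

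Since each class is one cycle, the routes and swap edges connect each component of $G$. The idle links in use therefore form a connector, and their total length is at least $\ell(T)$. This proves $L(\sigma)\ge\Lambda$.

Now consider a vertex of $H$ with link $e$ on its left and link $e'$ on its right, taking $f=0$ for a missing link. Its net outflow along the track is $f(e')-f(e)$, which is $1$ at a source and $-1$ at a sink. Its swap arc cancels this, so the Euler circuits exist. Since $T$ is a connector, there is one circuit per class.

Between the swap arc of $i$ and the next swap arc, that of $j$, a circuit runs from $i^+$ to $j^-$ within one track. Hence $a_i=b_j$, and this part of the circuit has length at least $|i-j|$. So $\sigma^*$ is valid and has one cycle on each class. Moreover, $L(\sigma^*)$ is at most the total length of the arcs along tracks, which is $\Lambda$. ∎

**Theorem 4.1.** *For POR with arbitrary start and goal configurations, the least number of pick-n-swaps is $n+\kappa$. Among solutions with that many pick-n-swaps, the least travel is $\Lambda+2g$. EulerPlan computes a solution attaining both values.*

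*Proof.* Consider a solution realizing $\sigma$. By Theorem 3.1 and Lemma 4.1, it has $N\ge n+\kappa$, and equality forces $\sigma$ to be tight. Every tight permutation has $g(\sigma)=g$, so Theorem 3.1 and Lemma 4.2 then give $D\ge\Lambda+2g$. Since $\sigma^*$ is tight and $L(\sigma^*)=\Lambda$, InsertCycles$(\sigma^*)$ attains both values. ∎

**Running time.** The tracks, the values $f(e)$, and the contracted multigraph take $O(m)$ time to build. If there are $z$ idle links, Kruskal's algorithm finds $T$ in $O(m+z\log(z+1))$ time.

The graph $H$ may have quadratically many arcs, so we store it compactly, in the spirit of [6]. Number the arcs along each non-idle link $1,\dots,|f(e)|$. For each $h\ge2$, consider each maximal run of consecutive links with $|f|\ge h$. Since $f$ changes by one at each vertex, its sign is constant on the run, and the arcs numbered $h$ form a directed path. Replace this path by one arc between its ends.

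The replacement stays within a track and preserves degree balance and total length. The arcs numbered $1$ preserve the components. The proof of Lemma 4.2 therefore applies unchanged. At most one run begins at each vertex, so $O(m)$ arcs remain. They can be listed directly by scanning each track with a stack: push when $|f|$ rises to a value of at least $2$, and pop when it falls from such a value. Steps 2 and 3 then take $O(m)$ time.

The total is $O(m+z\log(z+1))$, which gives the three bounds of [1]:

- Always $z\le2m$, so the time is $O(m\log m)$.
- If the goal cells of each type are contiguous, no source lies between two sinks of its track. Each track then has at most one idle link, so the time is $O(m+k\log k)$.
- For LOR, each nonempty track has two vertices. Then $z=0$ and the time is $O(m)$.

### 4.3 Consequence for Cycle Merging

The proof of the theorem is complete. Because [1] states its result for a particular algorithm, OptPlanPOR, we also check that algorithm against the formula. In our terms, with routes defined as in Lemma 4.2, its phases are:

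1. On each track, match sources to sinks in left-to-right order.
2. While two routes of different cycles share a link, exchange their sinks. This merges the two cycles.
3. Define the distance between two cycles that share a track as the least distance between vertices of theirs on a common track. Compute a minimum spanning forest for these distances. For each forest edge, exchange the sinks of the routes at a pair of vertices realizing its distance.
4. Realize the resulting permutation as in Sec. 3.

The merging rule of phase 2 is spelled out in [1] only for contiguous goals, as "same type, same direction". For such goals this is equivalent to sharing a link. For other goals we take sharing a link as the rule, since the proof in [1] relies on same-type routes of different cycles being disjoint after this phase.

**Corollary 4.1.** *OptPlanPOR, as specified above, attains both values in Theorem 4.1.*

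*Proof.* After phase 1, no link is used in both directions, so $L=\sum_e|f(e)|\ell(e)$. Phase 2 exchanges the tails of routes at a common link, which preserves the use of every link in each direction.

After phase 2, let $R$ be a route through a link and let $v$ be an endpoint of that link. Either $v$ is an end of $R$, or $R$ passes through $v$ and shares a link with the route that starts or ends at $v$. In both cases $v$ belongs to the cycle of $R$. Thus only idle links join different cycles, and $T$ connects the cycles within each class. The forest of phase 3 therefore has one tree per class and weight at most $\ell(T)$.

Each exchange in phase 3 merges two cycles. By the triangle inequality, it adds at most twice the weight of its forest edge to $L$. The result is tight and has $L\le\Lambda$, and Theorem 3.1 finishes the proof. ∎

## 5 Conclusions and Discussions

Among plans with the fewest pick-n-swaps, the least travel splits into three terms. The term $\sum_e|f(e)|\ell(e)$ is forced by the surplus of each type, $2\ell(T)$ is the cost of making each class a single cycle, and $2g$ is the cost of reaching all classes. Every choice of Euler circuits attains this sum.

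**Where one dimension is used.** Lemma 4.1 and the count of operations do not depend on distances. The travel bounds use the fact that each gap separates the row and each link separates its track, so that the net traffic across it is fixed by the instance.

**Weighted objectives.** For LOR, the plan is optimal for every nonnegative weighting of operations and travel. For POR, Theorem 4.1 concerns the sequential objective, as does the theorem of [1]. We make no claim about other weightings in that case.
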